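# Whether Exact SMO Solves the Unsmoothed Kernel Learning Problem Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a conic combination of kernels for the support vector machine is a convex but non-smooth problem. Bach, Lanckriet and Jordan (2004) smooth it before applying sequential minimal optimization (SMO), because plain SMO can converge to a wrong value. We show that, when the steps are exact, no algorithm can recognize the instances on which this happens. We construct instances with a fixed number of data points and Gaussian kernels, and a fixed starting point, on which SMO simulates a universal machine under every rule for choosing improving pairs. If the machine halts, SMO reaches the optimum. Otherwise it improves forever, yet attains at most a prescribed, arbitrarily small fraction of the optimal value. Its running time therefore has no computable bound, even on the instances that it solves. For round-robin rules started at zero we find the exact threshold. With $m$ positive definite kernels, working sets of size $q\geq m+1$ always lead to the optimum, while for every $2\leq q\leq m$ the question is undecidable. For round-robin SMO, two kernels thus suffice.

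## 1 Introduction

Decomposition methods train the support vector machine (SVM) by optimizing a few dual variables at a time. The best known, sequential minimal optimization (SMO), uses two (Platt, 1998, Keerthi et al., 2001). With one kernel, a point that no pair can improve is optimal, and suitable selection rules reach accuracy $\varepsilon$ in a number of steps polynomial in $1/\varepsilon$ and the problem parameters (List and Simon, 2007).

When the kernel is learned from $m$ candidates (Lanckriet et al., 2004), the dual objective becomes a maximum of $m$ quadratics. Bach et al. (2004) reported that SMO fails on this objective, and obtained a finitely convergent algorithm by Moreau-Yosida regularization. Vishwanathan et al. (2010) also apply SMO to a differentiable variant. Since smoothing brings extra parameters and a sequence of problems to solve, one would like to use it only where it is needed. One might look for a description of the instances on which plain SMO succeeds, or for a convergence rate on those instances, or run plain SMO until no pair improves and smooth only then.

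In this paper we show that none of these refinements is possible in general when steps are exact. Whether SMO converges to the optimum is undecidable, even for Gaussian kernels on disjoint subsets of features. The two outcomes are far apart: the method either solves the problem or recovers almost none of the optimal value. Our first construction leaves just one improving pair at each step of the simulation, so from its starting point the selection rule is irrelevant. Our second treats round-robin rules and uses the smallest possible number of kernels.

It is classical that coordinate descent can stall on a non-smooth convex function (Bertsekas, 1995), and Werner and Průša (2019) describe the points where it does. Bolte and Pauwels (2020) give a smooth convex function on which its iterates do not converge. The closest hardness results that we know are those of Chatziafratis et al. (2019), who show that online gradient descent for the SVM can encode polynomial-space computations, and Boche et al. (2025), who show that block Gauss-Seidel methods need not converge effectively on general computable functions. Our objectives are strictly convex and specified by a fixed number of rational numbers, and their minima are easy to approximate by other methods.

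We borrow several ideas. Recurrent networks (Siegelmann and Sontag, 1995) and timed continuous Petri nets (Recalde et al., 2010) are known to simulate Turing machines. Orponen (1996) simulates convergent asymmetric networks by symmetric ones, and Blondel et al. (2001) derive the undecidability of stability questions from machine simulations. Our task is to make every step of the simulation an exact minimization of one convex function, and to turn an arbitrarily faint halting signal into almost all of the optimal value.

Section 2 states the results. Section 3 reduces them to statements about coordinate descent on a cube, and Sections 4 and 5 give the two constructions. The proofs are in the appendices.

## 2 Kernel learning without smoothing

In this section we recall the optimization problem, define the algorithms, and state our results.

### 2.1 Max-function formulation

Let $y\in\{-1,1\}^n$ be the labels, $K_1,\dots,K_m$ the kernel matrices, and $C>0$. Write $D(y)$ for the diagonal matrix with diagonal $y$, and $e$ for a vector of ones. We use the formulation of Bach et al. (2004, Section 3.1) with unit weights:

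$$
(S)\qquad
\begin{array}{rl}
\min & J(\alpha)=\max_j J_j(\alpha),\quad J_j(\alpha)=\tfrac12\alpha^\top D(y)K_jD(y)\alpha-e^\top\alpha\\
\text{w.r.t.} & \alpha\in\mathbb R^n\\
\text{s.t.} & 0\leq\alpha\leq C,\quad y^\top\alpha=0 .
\end{array}
$$

We have $J(0)=0$, and the optimal value $J^*$ is negative if both labels occur. Thus $J(\alpha)\geq\rho J^*$ means that $\alpha$ attains at most a fraction $\rho$ of the optimal value.

An instance is *Gaussian* if $C$ and the $K_j$ are rational and $(K_j)_{ii'}=\exp(-\|x_{ji}-x_{ji'}\|^2)$. Here $x_{ji}$ is the $j$-th block of real features of point $i$, and the points are distinct within each block. The $K_j$ are then positive definite with unit diagonal. An instance is specified by $y$, $C$ and the matrices.

### 2.2 Working sets

A *working set* is a set of $q$ indices. A *step* minimizes $J$ exactly over the feasible points that agree with the current one outside the working set. SMO is the case $q=2$. With positive definite kernels, the result of a step is unique. A working set is *improving* if its step changes $\alpha$.

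A *run* is an infinite sequence of steps. It is *non-idling* if, whenever an improving set exists, one is eventually chosen. It is *round-robin* if it cycles through a fixed list of all working sets that begins with the blocks $\{1,\dots,q\},\{q+1,\dots,2q\},\dots$. The rest of the list may be in any order.

Large working sets need no smoothing. This follows from the Carathéodory argument familiar from problems with several linear constraints (List and Simon, 2007); Appendix A gives the details.

**Proposition 1** *Let the $m$ kernels be positive definite and $m+1\leq q\leq n$. Every round-robin run converges to the solution of $(S)$, from any feasible point.*

### 2.3 Undecidability

A *counter machine* is a finite program acting on nonnegative integer counters. It has one halting line. Every other line either increments a counter and jumps, or tests a counter. A test jumps to one line if the counter is zero, and otherwise decrements it and jumps to another. We fix a two-counter machine $U$ for which it is undecidable whether $U$ halts when started with counters $(N,0)$ (Minsky, 1967).

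**Theorem 2** *There is an absolute constant $m_0$ with the following property. For every $q\geq2$ and $\rho\in(0,1)$, there are $n$, $y$, $C$, a feasible point $\alpha^0$, and a computable sequence of Gaussian instances $I_0,I_1,\dots$ with these $n,y,C$ and with $q+m_0$ kernels, such that on $I_N$:*

*(a) if $U$ halts on $N$, every non-idling run from $\alpha^0$ reaches the solution in finitely many steps;*

*(b) otherwise, at every iterate $\alpha$ of every run from $\alpha^0$, exactly one working set is improving and $J(\alpha)\geq\rho J^*$.*

**Theorem 3** *For all $2\leq q\leq m$ and $\rho\in(0,1)$, there are $n$, $y$, $C$, and a computable sequence of Gaussian instances $I_0,I_1,\dots$ with these $n,y,C$ and with $m$ kernels, such that on $I_N$:*

*(a) if $U$ halts on $N$, every round-robin run from $\alpha=0$ converges to the solution;*

*(b) otherwise, every iterate $\alpha$ of every such run has $J(\alpha)\geq\rho J^*$.*

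By Proposition 1, the range of $q$ in Theorem 3 cannot be enlarged.

In both constructions, each instruction of $U$ takes at least one step, and $J\geq\rho J^*$ holds until the simulated machine halts. A computable bound on the time to cross this level would therefore bound the halting time of $U$. This gives the following corollary.

**Corollary 4** *In the setting of either theorem, it is undecidable from the instance whether the objective values converge to $J^*$. On the instances where they do, no computable function of the instance bounds the number of steps needed to reach $J(\alpha)<\rho J^*$.*

## 3 From coordinate descent to kernel learning

Problem $(S)$ has a fixed linear term, an equality constraint, and many overlapping working sets. It is easier to design examples for

$$
(M)\qquad \min_{t\in[0,1]^G}\ F(t)=\tfrac12t^\top Ht-e^\top t+\max_{1\leq j\leq r}L_j(t),\qquad L_j(t)=c_j+b_j^\top t,
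$$

where $H\succ0$, $r\geq2$, and the data are rational. A *coordinate step* minimizes $F$ exactly over one coordinate. We call $t$ *tied* if $L_1(t)=L_2(t)=\max_jL_j(t)$. Let $\bar F$ be $F$ with the maximum replaced by $(L_1+L_2)/2$, and let $\theta$ satisfy

$$
\theta\geq\tfrac12\|b_1+b_2\|_1,\qquad \theta\geq|c_j|+b_j^\top H^{-1}b_j\quad\text{for all }j. \tag{1}
$$

We represent each coordinate by a *group* of $q$ consecutive data points. The first $B$ groups, called *anchors*, are additional ones that supply the constant and linear terms. At a tied point $q$ kernels are active, and we arrange that they block every working set that is not a group (for the proof, see Appendix B).

**Lemma 5** *Suppose $t=0$ is tied. Let $q\geq2$ and $B>6(\theta+1)$ be integers. There are a Gaussian instance with $n=q(B+G)$ and $m=r+q-2$, and an affine injection $t\mapsto\alpha(t)$ of the cube into its feasible set, such that:*

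1. *$J(\alpha(t))=2C\,(F(t)-3B/4)$.*
2. *Steps on the $B$ anchors lead from $\alpha=0$ to $\alpha(0)$.*
3. *At $\alpha(t)$, the step on group $B+g$ performs the coordinate step on $t_g$.*
4. *If $t$ is tied, no working set other than the groups $B+1,\dots,B+G$ is improving at $\alpha(t)$.*
5. *If $t$ is tied and minimizes $\bar F$ on the cube, then $\alpha(t)$ solves $(S)$.*

*Suppose further that the data of $(M)$ are polynomials with rational coefficients in a parameter, and that the hypotheses hold with the same $\theta$ on a compact set of parameters. Then $y$, $C$ and $\alpha(\cdot)$ can be taken independent of the parameter, and the kernel entries are polynomials in it with rational coefficients.*

The number of anchors depends on $\theta$ and not on $G$. This will let us make $\rho$ small by adding coordinates.

## 4 Arbitrary selection rules

In this section we give the construction for Theorem 2. It is verified in Appendix C.

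### 4.1 Coordinate descent as a Petri net

A continuous Petri net has *places*, which hold real amounts, and *transitions*. Firing the transition $\mathsf a+\frac14\mathsf b\to2\mathsf c$ by an amount $\delta$ takes $\delta$ from $\mathsf a$ and $\delta/4$ from $\mathsf b$, and adds $2\delta$ to $\mathsf c$. Let $t_g\in[0,1]$ be the total amount by which transition $g$ has fired. The content $\mu_p(t)$ of place $p$ is affine in $t$. For the net below, which has a place named $\mathsf o'$, we set

$$
F(t)=\tfrac14\|t\|^2+\tfrac18\mu_{\mathsf o'}(t)^2-e^\top t+\max\{0,\ \max_p(-64\mu_p(t))\}. \tag{2}
$$

We take $L_1=L_2=0$, so $t$ is tied exactly when all contents are nonnegative.

A transition $g$ is *enabled* if $t_g<1$ and all its input places have positive content. At a tied point, a coordinate step fires an enabled transition until an input is empty or $t_g=1$. It does nothing to a disabled transition.

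### 4.2 Simulating the machine

Since $t$ is bounded, an infinite computation must take place at shrinking scales. We introduce a *zoom* instruction, which halves the unit of measurement and so doubles all counters. After each instruction of $U$ we insert a zoom, followed by a routine that halves the two counters using a third. By duplicating lines, we ensure that no line jumps to itself.

The net has a place for each line $\ell$, counter places $\mathsf c_1,\mathsf c_2,\mathsf c_3$, and places $\mathsf w_\ell,\mathsf w'_\ell$ for each test. A configuration at line $\ell$ with counters $\kappa_i$ is *encoded with unit $u$* by putting $u$ in $\ell$ and $(\kappa_i+\frac12)u$ in $\mathsf c_i$. The other places just listed are empty. The transitions are:

| Instruction at line $\ell$ | Transitions |
|---|---|
| increment counter $i$, go to $\ell'$ | $\ell\to\ell'+\mathsf c_i$ |
| zoom, go to $\ell'$ | $\ell+\frac14(\mathsf c_1+\mathsf c_2+\mathsf c_3)\to\frac12\ell'$ |
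| test counter $i$ | $T_1:\ \ell+\mathsf c_i\to\mathsf w_\ell$ |
| if zero, go to $\ell'$ | $T_2:\ \ell+\mathsf w_\ell\to2\ell'+\mathsf c_i$ |
| otherwise decrement, go to $\ell''$ | $T_3:\ \mathsf w_\ell+\frac14\mathsf c_i\to\mathsf w'_\ell$ and $T_4:\ \mathsf w'_\ell\to\ell''+\frac14\mathsf c_i$ |

### 4.3 Amplifying the halting signal

Let $\mathsf s$ be the place of the halting line. We add a place $\mathsf b$ with initial content $3/8$, initially empty places $\mathsf s',\mathsf f,\mathsf o,\mathsf o'$, and the transitions

$$
\begin{array}{ll}
A_1:\ \mathsf s+\mathsf b\to2\mathsf s', & A_2:\ \mathsf s'+\mathsf b\to2\mathsf s,\\[2pt]
A_3:\ \tfrac1{32}(\mathsf s+\mathsf s')\to2\mathsf f,\quad & A_4:\ \mathsf f\to\mathsf o+\Lambda\sum_{p\notin\{\mathsf f,\mathsf o,\mathsf o'\}}p .
\end{array}
$$

We call the $G_0$ transitions defined so far the *core*, and take $\Lambda$ to be an integer larger than the sum of all their input coefficients. The first two transitions double the halting signal until it has constant size. The last two then release every core transition.

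Finally we add $R$ copies of $\mathsf o\to\mathsf o'$ and $R$ copies of $\mathsf o'\to\mathsf o$. For large $R$, they carry almost all of the optimal value.

The starting point in Theorem 2 is $\alpha^0=\alpha(0)$. Every round-robin run from $\alpha=0$ passes through it. So does SMO with the steepest-pair rule and lexicographic tie-breaking, which for one kernel is the maximal violating pair rule (see the end of Appendix C).

## 5 The smallest number of kernels

Section 4 spends one kernel on each place. Theorem 3 allows only $r=2$ affine pieces, so the quadratic part of $F$ must carry the computation. The construction is verified in Appendix D.

### 5.1 Simulating the machine

**Lemma 6** *There are a box containing the origin, a vertex of the box, a coordinate $u_*$ with range $[0,1]$ that is zero at this vertex, and quadratic forms $\Phi_\xi$ with the following properties. The box is rational, $\Phi_\xi$ is polynomial in $\xi$ with rational coefficients, and $\Phi_\xi$ is positive definite for all $\xi\in[0,1]$. For $\xi=2^{-N}$, cyclic coordinate descent on $\Phi_\xi+\frac1{16}u_*^2$ over the box, started at the vertex, simulates $U$ on input $N$, using at least one sweep per instruction. The coordinate $u_*$ is zero until the simulation reaches the halting line, at which point it becomes positive.*

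### 5.2 Amplifying the halting signal

We append coordinates $x_1,z_1,\dots,x_R,z_R\in[0,1]$, in this order and initially zero. With $z_0=u_*$ and $h=\sum_{k=1}^R(x_k-z_k)$, let

$$
F=\Phi_\xi+\frac1{16}\Big[h^2+\sum_{k=1}^R\big((x_k-2z_k-z_{k-1})^2+z_k^2\big)\Big]-\sum_{k=1}^R(x_k+z_k)+|h|. \tag{3}
$$

The term $|h|$ prevents $z_k$ from overtaking $x_k$. As a result, the steps on $x_k$ and $z_k$ replace their common value by

$$
\min\{1,\ \tfrac32z_k+\tfrac12z_{k-1}\}. \tag{4}
$$

While $u_*=0$, these coordinates stay at zero, although raising them together would decrease $F$. If $u_*$ is positive even once, they all grow geometrically until they equal one.

## 6 Conclusion

We have shown that the instances on which exact SMO needs smoothing cannot be recognized, and that its running time on the other instances has no computable bound. The regularized algorithm of Bach et al. (2004) terminates on all of our examples. For round-robin rules, a single index in the working set separates guaranteed convergence from undecidability.

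These are worst-case results, and they use exact steps and unbounded precision. We do not know the smallest number of kernels for which Theorem 2 holds, or whether its starting point can be taken to be zero for all rules at once.

## Appendix A. Proof of Proposition 1

Since $J$ is strongly convex, each step decreases it by at least a constant times the squared step length. The step lengths thus tend to zero. Let $\bar\alpha$ be a limit point of the run. For every working set $S$, it follows that $\bar\alpha$ is a limit of iterates at which $S$ is not improving.

Suppose $\bar\alpha$ differs from the solution $\alpha^*$, and let $d=\alpha^*-\bar\alpha$. Then $y^\top d=0$, and $\nabla J_j(\bar\alpha)^\top d<0$ for every active $j$. Carathéodory's theorem for cones in $\mathbb R^{m+1}$ gives a vector $d'$ with at most $m+1$ nonzero entries, each of the same sign as the corresponding entry of $d$, and with the same inner products as $d$ against $y$ and all the $\nabla J_j(\bar\alpha)$.

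For small $\delta>0$ we have $J(\bar\alpha+\delta d')<J(\bar\alpha)$, and the changed coordinates lie in $(0,C)$. The same move is therefore feasible and decreases $J$ at all feasible points near $\bar\alpha$. This contradicts the first paragraph, for any $S$ containing the support of $d'$. The feasible set is compact, so the run converges to $\alpha^*$. ∎

## Appendix B. Proof of Lemma 5

We first construct positive definite kernels with $C=1$, and then make them Gaussian.

**Coordinates.** In each group, label the first point $-1$ and the others $+1$. Let $\sigma_g$ be the value of $\alpha$ at the negative point of group $g$. For a positive point $i$ of that group, let $\omega_i=\alpha_i-\sigma_g/(q-1)$. The map $\alpha\mapsto(\sigma,\omega)$ is a linear bijection, and $y^\top\alpha=\sum_i\omega_i$.

Feasible points satisfy $\sigma\in[0,1]^{B+G}$ and $e^\top\alpha=2e^\top\sigma$. Conversely, $(\sigma,0)$ is feasible for every $\sigma$ in that cube. Write $\sigma=(a,t)$, where $a$ holds the anchors, and put $\tau=e^\top a/B$. We define $\alpha(t)$ by $(a,t,\omega)=(e,t,0)$.

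**Detecting the groups.** We choose points $P_1,\dots,P_n\in\mathbb Q^{q-1}$ such that:

- the first coordinate of $P_i$ is the number of the group of $i$;
- in each group, the negative point's $P_i$ is the mean of the positive points' $P_i$;
- any $q$ of the points that do not form a group are affinely independent.

To see that this is possible, consider a set of $q$ indices that is not a group. It omits a point from every group, so the second condition leaves the last $q-2$ coordinates of its points unconstrained. Their first coordinates are not all equal, so they can be made affinely independent. Each of the finitely many determinants is thus a nonzero polynomial in the free coordinates, and some rational choice makes them all nonzero.

Let $Z(\alpha)=\sum_iy_i\alpha_iP_i=\sum_{i:\,y_i=1}\omega_iP_i$, and define the linear forms

$$
\beta_0=Z_1,\qquad \beta_k=-Z_1+Z_{k+1}\ \ (1\leq k\leq q-2),\qquad \beta_{q-1}=-Z_1-\sum_{k=2}^{q-1}Z_k .
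$$

The mean of $\beta_1,\dots,\beta_{q-1}$ is $-\beta_0$. If none of the $q$ forms is positive, they therefore all vanish, and $Z=0$.

If a unit vector $d$ with $y^\top d=0$ is supported on a working set that is not a group, then $Z(d)\neq0$ by affine independence. By compactness there is $\eta>0$ such that, for all such $d$,

$$
\max_k\beta_k(d)\geq\eta. \tag{5}
$$

**The kernels.** We use one kernel for each of the $r+q-2$ pairs

$$
(j,\beta)\in\{(1,\beta_0),\ (2,\beta_1),\dots,(2,\beta_{q-1}),\ (3,0),\dots,(r,0)\}.
$$

It is defined by $\alpha^\top D(y)KD(y)\alpha=4Q_{j,\beta}(\alpha)$, where

$$
Q_{j,\beta}=Q_j+M\tau\beta+M'\|\omega\|^2,\qquad Q_j=\tfrac12t^\top Ht+\tfrac14\|a\|^2+\tau b_j^\top t+\tau^2c_j .
$$

Let $\Gamma$ bound the norms of the gradients in $\alpha$ of all the functions $Q_j-e^\top\sigma$ on $[0,1]^n$. Choose an integer $M>B\Gamma/\eta$. Then choose an integer $M'$ with $(M'-1)\|\omega\|^2\geq M^2\beta_k^2/4$ for all $k$ and $\omega$. We have

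$$
\tau b_j^\top t\geq-\tfrac14t^\top Ht-\tau^2b_j^\top H^{-1}b_j,\qquad M\tau\beta\geq-\tau^2-\tfrac14M^2\beta^2,\qquad \tau^2\leq\|a\|^2/B .
$$

Hence $Q_{j,\beta}\geq\frac14t^\top Ht+\big(\frac14-\frac{\theta+1}B\big)\|a\|^2+\|\omega\|^2$, and the kernels are positive definite. On the feasible set, $J/2=\max Q_{j,\beta}-e^\top\sigma$. This gives property 1.

**Steps on groups.** Start from a point with $\omega=0$ and change a single group feasibly. The new $\omega$ is supported on that group and sums to zero, so $Z_1=0$. Thus $\beta_0=0$ and $\max_{k\geq1}\beta_k\geq0$, which implies $J(\sigma,\omega)\geq J(\sigma,0)$. The point $(\sigma,0)$ is available to the same step. The unique minimizer therefore has $\omega=0$, and the step minimizes over one coordinate of $\sigma$. This gives property 3.

**Anchors and optimality.** Put $\bar b=(b_1+b_2)/2$ and $\bar c=(c_1+c_2)/2$. Average the objectives of the first $q$ kernels, with weight $\frac12$ on the first and $\frac1{2(q-1)}$ on each of the others. The forms $\beta_k$ cancel, leaving a convex function $\bar J\leq J$ given on the feasible set by

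$$
\bar J/2=\tfrac12t^\top Ht+\tfrac14\|a\|^2+\tau\bar b^\top t+\tau^2\bar c+M'\|\omega\|^2-e^\top\sigma .
$$

We have $\bar J=J$ at $\alpha(t)$ for tied $t$. Since $0$ is tied, equality also holds at all points $(a,0,0)$. By (1),

$$
\frac{\partial(\bar J/2)}{\partial a_i}=\frac{a_i}2-1+\frac{\bar b^\top t+2\tau\bar c}B\leq-\frac12+\frac{3\theta}B<0 .
$$

At either kind of point, a step on anchor $i$ therefore yields $a_i=1$. This gives property 2, and property 4 for the anchors.

Under the hypothesis of property 5, the point $(e,t,0)$ satisfies the first-order conditions for minimizing $\bar J$ over $\sigma\in[0,1]^{B+G}$ and unconstrained $\omega$. Since $J\geq\bar J$ with equality there, it solves $(S)$.

**Other working sets.** Consider $\alpha(t)$ with $t$ tied, or a point $(a,0,0)$ with $\tau\geq1/B$. The first $q$ kernels are active and $\omega=0$. For $d$ as in (5), the directional derivative of $J/2$ is at least $M\tau\eta-\Gamma>0$. By convexity, no working set that is not a group is improving. This completes property 4.

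**Gaussian kernels.** For each kernel $K$ above, let $\Delta_{ii'}=\frac12(K_{ii}+K_{i'i'})-K_{ii'}$ and $K'=ee^\top-\Delta/C$, where $C$ is a large integer. If $e^\top v=0$, then $v^\top\Delta v=-v^\top Kv$ and $v^\top K'v=v^\top Kv/C$. The objective $J'$ of the new instance thus satisfies $J'(C\alpha)=CJ(\alpha)$ for feasible $\alpha$. Properties 1 to 5 carry over after scaling by $C$.

The entrywise logarithm satisfies $-\log K'=\Delta/C+O(C^{-2})$. This matrix has zero diagonal, and for large $C$ it is negative definite on $e^\perp$. Any such symmetric matrix is the matrix of squared distances of $n$ affinely independent points in $\mathbb R^{n-1}$ (Schoenberg, 1935). Using these points as one block of features makes $K'$ Gaussian.

For a compact family of problems, the constants $\Gamma$, $M$, $M'$ and $C$ can be chosen once for the whole family. The entries of $K'$ are then affine in $H$, $b_j$ and $c_j$, with rational coefficients. ∎

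## Appendix C. Proof of Theorem 2

**The firing rule.** Let $f$ be the part of (2) outside the maximum. At a tied point, $\mu_{\mathsf o}+\mu_{\mathsf o'}=t_{A_4}\leq1$, so every partial derivative of $f$ lies in $[-\frac54,-\frac14]$. Since $f$ is convex and $F\geq f$, with equality at tied points, lowering a coordinate increases $F$. Raising it decreases $F$ as long as all contents stay nonnegative.

Every input coefficient is at least $1/32$, and no place is both an input and an output of one transition. When an input $p$ is empty, the active piece $f-64\mu_p$ therefore has slope at least $-\frac54+2>0$. This proves the rule of Section 4.1. In particular, coordinate steps preserve tiedness.

By Lemma 5, every run from $\alpha(0)$ is thus a sequence of such firings, and the improving working sets are exactly the groups of the enabled transitions.

**The simulation.** Consider a configuration at a non-halting line $\ell$, encoded with unit $u$, and ignore the bounds $t_g\leq1$ for now. Only transitions of line $\ell$ can be enabled until the next configuration is reached.

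- An increment fires by $u$ and produces the next configuration.
- A zoom fires by $u$. It leaves $u/2$ in $\ell'$ and $(\kappa_i+\frac14)u=(2\kappa_i+\frac12)\frac u2$ in $\mathsf c_i$, as required.
- In a test with $\kappa_i=0$, only $T_1$ is enabled. It fires by $u/2$, empties $\mathsf c_i$, and leaves $u/2$ in both $\ell$ and $\mathsf w_\ell$. Then only $T_2$ is enabled. It fires by $u/2$ and produces the configuration at $\ell'$.
- In a test with $\kappa_i\geq1$, only $T_1$ is enabled. It fires by $u$, empties $\ell$, and leaves $(\kappa_i-\frac12)u\geq u/2$ in $\mathsf c_i$. Then only $T_3$ is enabled, and after it only $T_4$. Each fires by $u$, and the result is the configuration at $\ell''$.

Start with counters $(N,0,0)$ and unit $u_0$. Instruction number $k=0,1,\dots$ of $U$, with its zoom and halving routine, takes at most $A(N+k+2)$ firings, for an absolute integer $A\geq1$. Each has amount at most $2^{-k}u_0$. The total is at most $A(2N+6)u_0$.

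Take $u_0$ to be the largest power of two with $u_0\leq\frac1{16}$ and $A(2N+6)u_0<1$. No bound $t_g\leq1$ is then reached during the simulation. If $U$ does not halt, exactly one transition is enabled at all times.

**After halting.** If $U$ halts, $\mathsf s$ receives a power of two $u\leq\frac1{16}$. Transitions $A_1$ and $A_2$ are forced to alternate, by amounts $u,2u,\dots,\frac18$. Now $\mathsf b$ holds $\frac18+u$, one of $\mathsf s,\mathsf s'$ holds $\frac14$, and the other is empty. The next firing empties $\mathsf b$ and leaves at least $\frac1{16}$ in both $\mathsf s$ and $\mathsf s'$.

Only $A_3$ is now enabled, and it fires by $1$. Then only $A_4$ is enabled, and it fires by $1$. By the choice of $\Lambda$, every remaining core transition reaches $t_g=1$ when it is next chosen. The single unit in $\mathsf o$ moves between $\mathsf o$ and $\mathsf o'$, each time saturating one of the $2R$ copies, until all are saturated.

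Every non-idling run therefore reaches $t=e$. This point is tied, and it minimizes $\bar F=f$ because all partial derivatives are negative there. By Lemma 5, $\alpha(e)$ is optimal.

**The gap.** For every $N$, the point $t=e$ is tied and has $\mu_{\mathsf o'}=0$. Hence $J^*=-\frac32C(B+G_0+2R)$ whether or not $U$ halts. Before halting, only core coordinates are nonzero, so $J\geq-\frac32C(B+G_0)$.

It remains to choose $B$ independently of $R$ and $N$. All initial contents lie in $[0,1]$, so $|c_j|\leq64$, and $b_1=b_2=0$. We have $t^\top Ht=\frac12\|t\|^2+\frac14\mu_{\mathsf o'}(t)^2$. Each $b_j^\top t$ is a fixed linear form in the core coordinates plus a fixed multiple of $\mu_{\mathsf o'}(t)$. Therefore

$$
b_j^\top H^{-1}b_j=\sup_{t\neq0}\frac{(b_j^\top t)^2}{t^\top Ht} \tag{6}
$$

is bounded independently of $R$ and $N$.

Fix $B$ accordingly, and then choose $R$ with $B+G_0\leq\rho(B+G_0+2R)$. Apply the last part of Lemma 5, with the initial contents of the first line and the three counters as a parameter in $[0,1]^4$. The theorem follows, with $m_0$ the number of places. ∎

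**Starting from zero.** For round-robin runs, the claim at the end of Section 4.3 is property 2 of Lemma 5. The steepest-pair rule chooses a feasible direction with two nonzero entries, both $\pm1$, along which $J$ has the smallest derivative. At $\alpha=0$ all such derivatives equal $-2$, so it chooses the first anchor.

Once some anchors are full and the remaining variables are zero, pairs that are not groups have positive derivative, by Appendix B. So do full anchors. Empty groups have derivative at least $-2$, because $J\geq\bar J$ with equality at the current point, and empty anchors attain $-2$. The rule thus fills the anchors in order and arrives at $\alpha(0)$.

## Appendix D. Proofs of Lemma 6 and Theorem 3

We simulate $U$ by a rectified linear network, simulate the network by coordinate descent, and then analyze (3). We write $(\cdot)_+$ for the entrywise positive part.

**The network.** The network iterates $w^{k+1}=(Ww^k)_+$ and has three layers $X,Y,V$ arranged in a ring. Layer $X$ has a triple $X_\ell=(X_{\ell0},X_{\ell1},X_{\ell2})$ for each line of $U$. A configuration is encoded by $(1,2^{-\kappa_1},2^{-\kappa_2})$ at the current line and zeros elsewhere.

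- Layer $Y$ copies $X$. For a line $\ell$ testing counter $i$, it also computes $\zeta_\ell=(2X_{\ell i}-X_{\ell0})_+$. This is $1$ if $\ell$ is current and the counter is zero, and $0$ otherwise.
- Layer $V$ has a triple for each branch of each instruction. It is $Y_\ell$ for an increment, $(Y_\ell-(Y_{\ell0}-\zeta_\ell)e)_+$ for a zero branch, and $(Y_\ell-\zeta_\ell e)_+$ for a decrement branch.
- The new $X_{\ell'}$ is the sum of the triples of the branches leading to $\ell'$. The entry of the affected counter is halved for an increment and doubled for a decrement.

One further unit, with no inputs, feeds $(1,\xi,1)$ into the triple of the first line. Let $w^0$ be its indicator vector. The matrix $W$ is affine in $\xi$. For $\xi=2^{-N}$, the network executes one instruction every three iterations, and all its values lie in $[0,1]$. Let $*$ be the first unit of the halting line's triple in layer $X$.

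**A delay gadget.** Add two clock units, numbered $1$ and $2$, and call the original units *data* units. Let $\nu$ be the total number of units. Given a $\nu\times\nu$ matrix $A$ and numbers $D_i$, put $S_i=\sum_jA_{ij}^2+5\nu$ and

$$
\Psi=\frac12\sum_i(D_i-S_i)u_i^2+\frac12\sum_{i,j}\Big[(p_{ij}-p'_{ij}-A_{ij}u_i)^2+(p'_{ij}+p''_{ij}-2u_j)^2+(p''_{ij}-u_j)^2\Big].
$$

We set $\Phi_\xi=\Psi-\frac1{16}u_*^2$. If all $D_i-S_i\geq1$, this form is positive definite, because its vanishing forces $u$, $p''$, $p'$ and $p$ to vanish in turn.

A sweep updates all $p$, then all $p'$, then all $p''$, then all $u$. Suppose sweep $k\geq0$ begins with $u=u^k$ and $p'_{ij}=p''_{ij}=u_j^{k-1}$. Imposing for now only the constraint $u\geq0$, the steps give

$$
\begin{aligned}
p_{ij}&=u_j^{k-1}+A_{ij}u_i^k,\\
p'_{ij}&=\tfrac12\big[(p_{ij}-A_{ij}u_i^k)+(2u_j^k-u_j^{k-1})\big]=u_j^k,\\
p''_{ij}&=\tfrac12\big[(2u_j^k-p'_{ij})+u_j^k\big]=u_j^k .
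\end{aligned}
$$

No square in $\Psi$ involves two different $u_i$, so their steps do not interact. They give

$$
D_iu_i^{k+1}=\Big(S_iu_i^k+\sum_jA_{ij}(u_j^{k-1}-u_j^k)\Big)_+ ,
$$

and the hypothesis holds again for sweep $k+1$. With $u^k=\lambda^kv^k$, the recursion becomes

$$
\lambda^2D_i\,v_i^{k+1}=(I_i^k)_+,\qquad I_i^k=\lambda S_iv_i^k+\sum_jA_{ij}(v_j^{k-1}-\lambda v_j^k). \tag{7}
$$

**The clock.** For data units $i,j$, we choose

$$
A_{11}=1,\quad A_{21}=-1,\quad A_{22}=2,\quad A_{i1}=-\frac\lambda{1-\lambda},\quad A_{i2}=-1,\quad A_{ij}=W_{ij},
$$

and all other entries of $A$ are zero. We set

$$
\lambda^2D_1=1-\lambda+\lambda S_1,\qquad \lambda^2D_2=1+\lambda,\qquad \lambda^2D_i=1\ \text{ for data units}.
$$

The entries of $A$ and the $S_i$ are bounded for $\xi\in[0,1]$ and $0<\lambda\leq\frac12$. Hence $D_i-S_i\geq1$ for all small $\lambda$.

We claim that, for small $\lambda$, the following sequence solves (7). For all $k\geq-1$, let $v_1^k=1$. For even $k$, let $v_2^k=1$ and let the data units be zero. For odd $k$, let $v_2^k=0$ and let the data units equal $w^{(k+1)/2}$. Substitution gives these values of $I_i^k$:

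| Unit | $k$ even | $k$ odd |
|---|---|---|
| $1$ | $1-\lambda+\lambda S_1$ | $1-\lambda+\lambda S_1$ |
| $2$ | $-1+\lambda(S_2-1)$ | $1+\lambda$ |
| data unit $i$ | $(Ww^{k/2})_i$ | $-1+\lambda\big(S_iv_i^k-(Ww^{(k+1)/2})_i-1\big)$ |

The two entries of the form $-1+O(\lambda)$ are negative for small $\lambda$, uniformly in $k$ and $N$. This proves the claim. Fix such a rational $\lambda$, small enough that also $|A_{ij}|\leq1/\lambda$.

We take the box

$$
u_i\in[0,1],\qquad p'_{ij},\,p''_{ij}\in[0,1/\lambda],\qquad p_{ij}\in[-2/\lambda,2/\lambda].
$$

It contains all the values computed above, so the additional bounds change no step. We start at $u=v^0$, $p'_{ij}=p''_{ij}=v_j^{-1}/\lambda$ and $p_{ij}=-2/\lambda$, where superscripts are time indices. This is a vertex, since $v^{-1}$ and $v^0$ have entries in $\{0,1\}$. It does not depend on $N$ and has $u_*=0$. Lemma 6 follows. ∎

**Reduction to $(M)$.** Map each interval of the box affinely onto $[0,1]$, sending the starting value to $0$, and call the resulting coordinates $t'$. This leaves $u_*$ unchanged. The quadratic part of (3) is positive definite, so (3) has the form $(M)$ with $r=2$ and

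$$
L_1=c+b^\top t'+h,\qquad L_2=c+b^\top t'-h,
$$

where $c$ and $b$ depend on $\xi$ but not on $R$. A point is tied exactly when $h=0$.

Let $H'$ be the Hessian of $\Phi_\xi$ in the coordinates $t'$. Then $t^\top Ht\geq t'^\top H't'+h^2/8$. By (6) and the Cauchy-Schwarz inequality, $b_j^\top H^{-1}b_j\leq b^\top H'^{-1}b+8$. Hence one $\theta$, and one $B$, serve for all $R$ and all $\xi\in[0,1]$. Lemma 5 gives instances with $q$ kernels. If $m>q$, we repeat a kernel.

**The steps on $x_k$ and $z_k$.** Suppose that $x_i=z_i$ for all $i$. As a function of $x_k=x$, the objective is, up to a constant,

$$
\tfrac1{16}\big[(x-z_k)^2+(x-2z_k-z_{k-1})^2\big]+2(z_k-x)_+ .
$$

Since $z_k,z_{k-1}\geq0$, its minimizer on $[0,1]$ is (4).

Next consider the objective as a function of $z_k=z$. Its piecewise linear part has slope $-2$ for $z<x_k$ and slope $0$ for $z>x_k$. Its quadratic part has derivative

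$$
\tfrac18\big[6z-3x_k+2z_{k-1}+(z+z_{k+1})\big], \tag{8}
$$

where the term in parentheses is absent for $k=R$. This is at most $\frac78$ for $z\leq x_k$ and positive for $z>x_k$. The step therefore sets $z_k=x_k$.

Every sweep over the coordinates thus ends at a tied point. By Lemma 5, a round-robin run from $\alpha=0$ fills the anchors and then performs cyclic coordinate descent on (3). The rest of its list is visited only at tied points and has no effect.

**The optimum.** Consider the point at which all coordinates of $\Phi_\xi$ are zero and all $x_k=z_k=1$. It is tied. The derivatives of $\bar F=F-|h|$ there are:

- less than $-1$ in each $x_k$;
- at most $\frac78-1<0$ in each $z_k$, by (8);
- equal to $\frac18$ in $u_*$, which is at its lower bound;
- zero in all other coordinates.

The point thus minimizes $\bar F$, and by Lemma 5 it yields the solution of $(S)$. Its value is $F=\frac1{16}(5R-3)-2R\leq-R$, so $J^*\leq-2CR$.

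**The two outcomes.** Until $u_*$ becomes positive, (4) keeps all $x_k$ and $z_k$ at zero. During this time $F=\Phi_\xi+\frac1{16}u_*^2\geq0$, so Lemma 6 applies and $J\geq-\frac32CB$. The same bound holds while the anchors are being filled, since $J$ never increases. Choosing $R\geq3B/(4\rho)$ gives $J\geq\rho J^*$, which proves part (b).

If $U$ halts, $u_*$ is positive in some sweep. By (4), all $z_k$ with $k\geq1$ become positive in that sweep. Whatever the coordinates of $\Phi_\xi$ do afterwards, $u_*\geq0$, so each later sweep replaces $z_k$ by at least $\min\{1,\frac32z_k\}$. After finitely many sweeps, all $x_k$ and $z_k$ equal one and stay there.

The remaining steps are cyclic coordinate descent on $\Phi_\xi+\frac1{16}(1+u_*)^2$. For a differentiable strictly convex function on a compact box, this method converges to the minimizer (Bertsekas, 1995, Section 2.7), which here is the origin. The run therefore converges to the solution identified above, which proves part (a). ∎
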